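# Estimation Error: Attainable Distributions and Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distributions the error $W_\sigma=X-\mathbb E[X|X+\sigma Z]$ can have at finitely many given levels $\sigma$ of Gaussian noise, and what these distributions reveal about $X$.

In the first part, we show that the attainable tuples of error distributions contain a weakly dense convex subset that is open under smooth perturbations with Gaussian decay. Near a point of this subset, the error densities at different noise levels can be prescribed independently, subject only to unit mass and zero mean. The threshold for the decay rate is optimal.

The second part concerns identifiability. Every tuple in this subset is produced exactly by a discrete input, by an input with a smooth density, and by a singular continuous input, each with any prescribed number of finite moments. In contrast, a finitely supported input is determined, up to translation, by its error distribution at one noise level.

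## I. Introduction

Suppose that a real random variable $X$ is observed in independent standard Gaussian noise $Z$ and is estimated by its conditional mean:
$$Y=X+\sigma Z,\qquad W_\sigma=X-\mathbb E[X|Y],\qquad \mathcal E_\sigma=W_\sigma/\sigma .\tag{1}$$
Barletta, Dytso and Shamai [1] expressed the density of $W_\sigma$ in terms of the input. They also proved that, as $\sigma\to0$, the normalized error $\mathcal E_\sigma$ tends a.s. to $0$ for discrete inputs and to $-Z$ for absolutely continuous ones. In the limit, therefore, the error tells these two kinds of input apart.

This paper asks the inverse question. *Which distributions can the error have at finitely many noise levels, and do they already show whether the input is discrete?*

### A. Definitions and Notation

Fix noise levels $\sigma_1>\dots>\sigma_n>0$ and put $\gamma_l=\sigma_l^{-2}$. We write $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density, $\Phi$ for the standard normal distribution function, and $|\mu|$ for the mass of a finite measure. Measures are identified with their densities.

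Given $\mu$ and $\sigma$, let $g(y)$ and $V(y)$ be the mean and variance of the posterior, which is proportional to $\phi_\sigma(y-x)\mu(\mathrm dx)$. Define $F_\sigma(\mu)$ by
$$\int\psi\,\mathrm dF_\sigma(\mu)=\iint\psi(x-g(y))\,\phi_\sigma(y-x)\,\mathrm dy\,\mu(\mathrm dx).\tag{2}$$
This measure has mass $|\mu|$ and mean zero. For $X\sim\mu$ it is the law of $W_\sigma$. The *error tuple* $F(\mu)=(F_{\sigma_l}(\mu))_{l\le n}$ is invariant under translations of $\mu$, and $F(c\mu)=cF(\mu)$. For tuples, put $\langle\psi,h\rangle=\sum_l\int\psi_l\,\mathrm dh_l$.

Let $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ be a probability vector. A measure has *type* $\alpha$ if it is the sum of a measure with locally finite support, a measure with a $C^\infty$ density, and a singular continuous measure, which carry the fractions $\alpha_1,\alpha_2,\alpha_3$ of its mass.

Fix $\kappa\in(0,\gamma_1/24]$, as small as desired. For an integer $K$, set
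$$\|h\|=\max_{l\le n}\max_{j\le K}\sup_w e^{\Gamma_lw^2}|h_l^{(j)}(w)|,\qquad \Gamma_l=\frac{\gamma_l}{8}+\kappa .\tag{3}$$
Let $\mathcal H$ be the space of tuples of finite norm whose components have zero first moment and a common integral.

Two auxiliary norms are used. The norm $\|h\|_+$ is (3) with $K+1$ and $\gamma_l/5$ in place of $K$ and $\Gamma_l$. The norm $\|h\|_-$ is the supremum of $|\int\psi\,\mathrm dh_l|$ over $l$ and over 1-Lipschitz $\psi$ with $|\psi|\le1$. Positive constants $C,c$ may depend on the noise levels, $\kappa$ and $K$.

### B. Paper Outline and Contributions

1. Section II studies the range of $F$.
   - Proposition 1 joins several inputs so that their error tuples nearly add in the norm (3).
   - Proposition 2 constructs a countable family of inputs whose error tuples span $\mathcal H$ with bounded coefficients.
   - Theorem 1, the main result, gives an open, convex, weakly dense set of error tuples, each attained by inputs of every type.
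2. Section III studies identifiability.
   - Corollary 1 shows that finitely many error distributions do not determine the small-noise limit.
   - Theorem 2 identifies every finitely supported input from one error distribution.

The technical estimates are proved in the appendices.

### C. Related Literature

The density of the error was derived in [2] for Gaussian noise and in [1] for more general noise. The function $y\mapsto\mathbb E[X|Y=y]$ is known to determine the input [2]. Wu and Verdú [3] showed that, for a mixture of a discrete and an absolutely continuous law, the MMSE dimension $\lim_{\sigma\to0}\mathbb E[\mathcal E_\sigma^2]$ equals the weight of the continuous part. We are not aware of an earlier description of the attainable error distributions.

The closest inverse problem is the conjecture of Guo, Wu, Shamai and Verdú [4] that the curve $\sigma\mapsto\mathbb E[W_\sigma^2]$ determines the input up to translation and reflection. Lara Benitez [5] recently disproved it with two discrete inputs. He also proved that the curve identifies finitely supported laws among compactly supported ones.

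The construction in [5] repeatedly cancels a discrepancy by adding distant groups of atoms, and it also uses rare atoms and Gaussian smoothing. Our construction shares these ideas. The results are different: [5] matches one moment at all noise levels, whereas we prescribe whole densities at finitely many levels. By [3], a discrete and an absolutely continuous input can never share an MMSE curve. Keeping a positive, shrinking remainder during an iteration is an idea that goes back to Nash [6].

## II. On the Attainable Distributions of the Estimation Error

### A. On Joining Distant Inputs

Mollification at scale $\varepsilon\le1$ gives $\|h_l^{(j)}\|_\infty\le C(\varepsilon\|h\|_++\varepsilon^{-K-2}\|h\|_-)$ for $j\le K$. Optimizing in $\varepsilon$ and using $\Gamma_l\le\frac56\cdot\frac{\gamma_l}5$, we obtain
$$\|h\|\le C\|h\|_-^{\theta}\|h\|_+^{1-\theta},\qquad\theta=\frac1{6(K+3)}.\tag{4}$$

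For $R\ge1$, let $\mathcal C_R$ be the set of measures $\mu$ on $[-R,R]$ with $|\mu|\le1$ and $\iint(x-x')^2\mu(\mathrm dx)\mu(\mathrm dx')\ge e^{-R^2}$.

**Lemma 1.**

1. If $\mu'\le\mu$ and $|\mu|\le1$, then $\|F(\mu)-F(\mu')\|_-\le C|\mu-\mu'|^{1/2}$.
2. If $\mu\in\mathcal C_R$, then $\|F(\mu)\|_+\le e^{CR^2}$.
3. If $\mu_k\to\mu$ weakly, the supports lie in a fixed compact set, and $\mu$ is non-degenerate, then $\|F(\mu_k)-F(\mu)\|\to0$.

**Proposition 1.** Suppose that $R$ is large, $0\le N\le R$, and $A_0,\dots,A_N\in\mathcal C_R$. Put $L=R^3$ and
$$\mu=\sum_{i=0}^NA_i(\cdot-iL)+e^{-R^4}\,\mathrm{Leb}|_{[0,NL]}.\tag{5}$$
Then $\|F(\mu)-\sum_iF(A_i)\|\le e^{-R}$.

*Proof.* See Appendix A for both statements. ∎

We call the last term of (5) the *bridge*. Without it, neighboring clusters would be confused with probability roughly $e^{-\gamma_lL^2/8}$. The resulting errors, of size about $L$, would be too large for the norm (3).

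### B. On Spanning the Perturbations

Let $F^\tau$ denote the map $F$ at the levels $\sqrt{\sigma_l^2+\tau}$. Put $\gamma_l^\tau=1/(\sigma_l^2+\tau)$ and $\rho_l=\sigma_l^2\gamma_l^\tau$. Then
$$F(\nu*\phi_{\sqrt\tau})=P_\tau F^\tau(\nu),\qquad (P_\tau u)_l(w)=\int\phi_{\sqrt{\rho_l\tau}}(w-\rho_lv)\,u_l(\mathrm dv).\tag{6}$$
Indeed, let $X$ be the sum of $U\sim\nu$ and an independent $\mathcal N(0,\tau)$ variable. Gaussian regression gives $X=\rho_lU+(1-\rho_l)Y+Z'$, where $Z'\sim\mathcal N(0,\rho_l\tau)$ is independent of $(U,Y)$.

The central estimate says that inputs with three atoms separate the noise levels in a Hölder-stable way. Let $\Psi_B$ be the space of tuples of $C^3$ functions on $[-B,B]$ with $\psi_l(0)=\psi_l'(0)=0$. Put
$$N_B(\psi)=\max_le^{-\gamma_l^\tau B^2/8}\|\psi_l\|_{C^3},\qquad S_B(\psi)=\sup_\nu|\langle\psi,F^\tau(\nu)\rangle|,$$
where $\nu$ ranges over probability measures supported on at most three points of $[0,B]$.

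**Lemma 2.** There are $B_0,C\ge1$ and $\eta,\bar\tau\in(0,1]$, depending only on the noise levels and $\kappa$, with the following property. Suppose that

- $0\le\tau\le\bar\tau$, $x\in\mathbb R$ and $B=\max(|x|,B_0)$; and
- $0<\varepsilon\le e^{-\kappa B^2/3}$.

Then, for every $l$ and every $\psi\in\Psi_B$,
$$e^{-\gamma_l^\tau B^2/8}|\psi_l(x)|\le C\varepsilon^\eta N_B(\psi)+\varepsilon^{-1}S_B(\psi).\tag{7}$$

*Proof.* See Appendix B. ∎

**Proposition 2.** For every $q\ge1$ there is $K$ such that the following holds for all sufficiently small $\tau_0>0$. There is a countable family of probability measures $\nu_\beta$ on intervals $[0,B_\beta]$, variances $\tau_\beta\in\{\tau_02^{-j}:j\ge0\}$, and weights $\omega_\beta>0$ with
$$\sum_\beta\omega_\beta(B_\beta+1/\tau_\beta)^q<\infty,\tag{8}$$
such that every $h\in\mathcal H$ has an $L^1$-convergent expansion
$$h=\sum_\beta a_\beta\omega_\beta G_\beta,\qquad |a_\beta|\le\|h\|,\qquad G_\beta=F(\nu_\beta*\phi_{\sqrt{\tau_\beta}}).\tag{9}$$

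The next lemma limits the number of clusters needed, which will control the moments of the input. Put $I(R)=\{\beta:B_\beta+1/\tau_\beta\le R^{1/8}\}$.

**Lemma 3.** Suppose that $\tau_0$ is sufficiently small and $R$ is sufficiently large. If $c_\beta\ge0$ and $\sum_{\beta\in I(R)}c_\beta\le1$, then there are $A_1,\dots,A_N\in\mathcal C_R$, with $0\le N\le R$, such that
$$\Big\|\sum_{\beta\in I(R)}c_\beta G_\beta-\sum_{i=1}^NF(A_i)\Big\|\le e^{-R^{1/3}}.$$

*Proof.* See Appendix C for Proposition 2 and Lemma 3. ∎

### C. An Open Convex Set of Error Distributions

**Theorem 1.** Fix the noise levels, $\kappa$, and $p\ge1$. There are an integer $K$ and a set $\mathcal U$ of $n$-tuples of probability densities with the following properties.

1. *Openness.* If $f\in\mathcal U$, then $f+h\in\mathcal U$ whenever $\|h\|$ is small enough and $\int h_l=\int wh_l=0$ for all $l$.
2. *Convexity.* The set $\mathcal U$ is convex.
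3. *Attainability.* For every $f\in\mathcal U$ and every type $\alpha$, there is an input of type $\alpha$ with $\mathbb E|X|^p<\infty$ such that $W_{\sigma_l}$ has density $f_l$ for all $l$.
4. *Density.* Every error tuple is a weak limit of elements of $\mathcal U$. Moreover, given a $p$-Wasserstein neighborhood of any input with finite $p$-th moment, some $f\in\mathcal U$ is attained by inputs of every type in that neighborhood.

*Proof.* Take $q=8(25p+1)$ and fix the family of Proposition 2, with $\tau_0$ small enough for Lemma 3. Constants may now depend on this family. Let $\mathcal U$ consist of all tuples of probability densities of the form
$$f=F(A)+\sum_\beta a_\beta\omega_\beta G_\beta,\qquad 0<\inf_\beta a_\beta\le\sup_\beta a_\beta<\infty,\tag{10}$$
where $A$ is a non-degenerate measure with compact support.

By (9), adding $h\in\mathcal H$ to (10) amounts to changing each coefficient by at most $\|h\|$. We call this *absorbing* $h$. It proves part 1. All discrepancies below lie in $\mathcal H$, because the components of an error tuple have equal masses and zero means.

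A convex combination of two tuples (10) contains two terms $F(A_0)+F(A_1)$. Join them by Proposition 1 with $R$ large, and absorb the discrepancy. This proves part 2.

For part 3, note that a finite measure on a compact interval is a weak limit of measures of type $\alpha$ with the same mass on that interval. By Lemma 1 and absorption, we may replace $A$ in (10) by such a measure $\mu_0$. Denote the resulting coefficients by $a_\beta^{(0)}$ and their supremum by $\bar a$.

Choose $R_0$ large, and put $R_{k+1}=R_k^5$ and $\varepsilon_k=R_k^{-q}$. We construct increasing measures $\mu_k\in\mathcal C_{R_k}$ of type $\alpha$, supported in $[-R_k/2,R_k/2]$, such that
$$f=F(\mu_k)+\sum_\beta a_\beta^{(k)}\omega_\beta G_\beta,\qquad \varepsilon_k\le a_\beta^{(k)}\le\bar a+\sum_{i<k}\varepsilon_i .$$
This holds for $k=0$. Given $\mu_k$, proceed as follows.

- Apply Lemma 3 with $R=R_k$ and $c_\beta=(a^{(k)}_\beta-\varepsilon_k)\omega_\beta$. These coefficients sum to at most one, since $f$ has unit mass.
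- Join the resulting clusters by Proposition 1, taking for $A_0$ the translate of $\mu_k$ by $-R_k/2$. Translating back gives $\mu_k$ plus a measure on $[R_k/2,R_{k+1}/2]$.
- Replace the added measure by a weakly close one of type $\alpha$ on that interval. Call the total $\mu_{k+1}$.

By Lemma 1, the combined discrepancy can be kept below $3e^{-R_k^{1/3}}\le\varepsilon_k/2$. Absorb it. All new coefficients are at least $\varepsilon_k/2\ge\varepsilon_{k+1}$, and none has increased by more than $\varepsilon_k$. Their positivity also gives $|\mu_{k+1}|\le1$, so the induction continues.

The new coefficients indexed by $I(R_k)$ are at most $3\varepsilon_k/2$. Hence (8) yields
$$1-|\mu_{k+1}|=\sum_\beta a_\beta^{(k+1)}\omega_\beta\le C(1+\bar a)R_k^{-q/8}.\tag{11}$$
Thus $\mu=\lim_k\mu_k$ is a probability measure. It has type $\alpha$, since each bounded interval is modified only finitely often. By (11), $F(\mu_k)\to f$ in $L^1$, and by Lemma 1, $F(\mu_k)\to F(\mu)$ weakly. Therefore $F(\mu)=f$.

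The measure $\mu_{k+2}-\mu_{k+1}$ is supported in $[0,R_k^{25}]$, and its mass is bounded by (11). Our choice of $q$ gives
$$\int(1+|x|^p)\,\mathrm d(\mu-\mu_0)\le2(1-|\mu_0|)R_0^{5p}+C(1+\bar a)R_0^{-1}.\tag{12}$$
This proves part 3.

For part 4, truncation and Lemma 1 reduce both claims to a non-degenerate, compactly supported input $\nu$. A point mass is first given a small second atom. In (10), take
$$a_\beta=2R_0^{-q},\qquad A=\Big(1-2R_0^{-q}\sum_\beta\omega_\beta\Big)\nu .$$
Then $f\to F(\nu)$ in $L^1$ as $R_0\to\infty$. Choose $\mu_0$ by moving the mass of $A$ a distance at most $1/R_0$, and so that $\|F(\mu_0)-F(A)\|\le R_0^{-q}$. For large $R_0$, the iteration can start at this same $R_0$, and the right side of (12) is $O(1/R_0)$. The resulting inputs converge to $\nu$ in the $p$-Wasserstein metric, uniformly in $\alpha$. ∎

**Remark 1.** The constant $1/8$ in (3) is optimal. Since $W_\sigma=\sigma(\mathbb E[Z|Y]-Z)$, the Cauchy–Schwarz and Jensen inequalities give $\mathbb Ee^{tW_\sigma}\le e^{2t^2\sigma^2}$. Hence $\mathbb P(W_\sigma>w)\le e^{-w^2/(8\sigma^2)}$ for $w>0$. No nonempty set of error tuples can therefore be open when $\kappa<0$.

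## III. On Identifying the Input from the Error

Table I compares what the error distributions reveal in three situations.

**Table I. Information carried by the error distributions.**

| Noise levels | Assumption | Conclusion |
|---|---|---|
| A sequence tending to $0$ | No singular continuous part | The discrete weight is determined [1], [3] |
| Finitely many | Error tuple in $\mathcal U$ | Every type is possible |
| One | Finite support | The input is determined up to translation |

### A. Inputs That Cannot Be Distinguished

**Corollary 1.** For every finite set of noise levels and every $p\ge1$, there are inputs $X_a$, $a\in[0,1]$, with finite $p$-th moments such that

- at each of the given levels, all $X_a$ have the same error distribution;
- $X_a$ has MMSE dimension $a$; and
- as $\sigma\to0$, $\mathcal E_\sigma\to0$ a.s. for $X_0$, while $\mathcal E_\sigma\to-Z$ a.s. for $X_1$.

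The whole family can be placed in any nonempty $p$-Wasserstein open set.

*Proof.* Apply Theorem 1 with $\alpha=(1-a,a,0)$. The second claim follows from [3], and the third from [1, Thms. 3 and 4]. ∎

### B. Finitely Supported Inputs

**Theorem 2.** Suppose that

- $\mu$ is a compactly supported probability measure whose smallest and largest support points are isolated in the support; and
- $\tilde\mu$ is any probability measure with $F_\sigma(\tilde\mu)=F_\sigma(\mu)$ for one $\sigma>0$.

Then $\tilde\mu$ is a translate of $\mu$.

*Proof.* Rescale so that $\sigma=1$. The error vanishes a.s. only for point masses, so assume that both inputs are non-degenerate.

For such an input, $g$ is real analytic and $g'=V>0$. Its limits at $\pm\infty$ are the endpoints of the convex hull of the support. The law of $(X,Y)$ is equivalent to the product of the input law and Lebesgue measure, so the essential supremum of the error is the diameter of the support. After translation, both supports therefore have convex hull $[0,D]$.

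Since $D$ is isolated for $\mu$, for small $t>0$ we have
$$\mathbb P(W>D-t)=\mu(\{D\})\,\Phi(g^{-1}(t)-D).\tag{13}$$
Since $0$ is isolated, $g(y)\le Ce^{cy}$ for $y\le0$, with constants depending on $\mu$. Thus (13) is at least $\exp(-C\log^2t)$.

For the second input, $\tilde W>D-t$ forces $\tilde g(\tilde Y)<t$, and $\tilde Y\ge Z$. Taking $t=\tilde g(y)$ gives
$$\exp(-C\log^2\tilde g(y))\le\Phi(y)\le e^{-y^2/2}$$
for all sufficiently negative $y$. Consequently,
$$\int xe^{xy-x^2/2}\,\tilde\mu(\mathrm dx)\le\tilde g(y)\le e^{-c|y|}.$$
This forces $\tilde\mu((0,c))=0$. Hence $0$ is isolated for $\tilde\mu$, and by reflection so is $D$.

Formula (13) now applies to both inputs. The two right sides agree for small $t$, and hence on $(0,D)$ by analyticity. Letting $t\uparrow D$ gives $\mu(\{D\})=\tilde\mu(\{D\})$, so $g=\tilde g$. Finally, $g(y)=y+(\log\mu*\phi_1)'(y)$ determines $\mu*\phi_1$, and therefore $\mu$. ∎

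**Remark 2.** For any finite set of noise levels, Theorems 1 and 2 show that the identifiable inputs and the non-identifiable inputs are both dense in the $p$-Wasserstein space.

## IV. Conclusion

At finitely many levels of Gaussian noise, the attainable error distributions contain a weakly dense, open, convex set. On this set, they place no restriction on the weights in the Lebesgue decomposition of the input. Finitely supported inputs are nevertheless identified at a single level.

We have not determined which boundary points of $\mathcal U$ are attained. The inputs of Theorem 1 are unbounded, and their number of finite moments is arbitrary but fixed in advance. It would be interesting to know whether Theorem 2 extends to all bounded inputs.

## Appendix A. Proofs of Lemma 1 and Proposition 1

Fix one level $\sigma$ and put $\gamma=\sigma^{-2}$. We use the standard identities $g=y+\sigma^2(\log\mu*\phi_\sigma)'$ and $g'=\gamma V$. More generally, $g^{(j)}$ is $\gamma^j$ times the posterior cumulant of order $j+1$ [2].

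*An overlap bound.* Let $\mu=\sum_i\mu_i$ be a finite sum. Put $u_i=\mu_i*\phi_\sigma$ and $v_i=(\mu-\mu_i)*\phi_\sigma$, and let $g_i$ be the posterior mean for $\mu_i$. Then
$$u_i|g-g_i|=\sigma^2\frac{u_iv_i}{u_i+v_i}\Big|\frac{v_i'}{v_i}-\frac{u_i'}{u_i}\Big|.$$
Both $\int u_i'^2/u_i$ and $\int v_i'^2/v_i$ are at most $\gamma|\mu|$. By (2) and Cauchy–Schwarz,
$$\Big\|F_\sigma(\mu)-\sum_iF_\sigma(\mu_i)\Big\|_-\le\sum_i\int u_i|g-g_i|\le2\sigma|\mu|^{1/2}\sum_i\Big(\int\min(u_i,v_i)\Big)^{1/2}.\tag{14}$$

*A derivative bound.* Let $\mu$ be non-degenerate, with support of diameter at most $D$, where $D\ge2$. As in [1, Thm. 1], the error has density $\int k(x,w)\mu(\mathrm dx)$. Here $k(x,w)=\phi_\sigma(y-x)/g'(y)$ if $g(y)=x-w$, and $k=0$ if no such $y$ exists. Since $\partial_w=-g'(y)^{-1}\partial_y$,
$$|\partial_w^jk(x,w)|\le\big[CD(1+|x-y|)(1+1/V(y))\big]^C\phi_\sigma(y-x),\qquad j\le K+1.\tag{15}$$

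*Proof of Lemma 1.* Part 1 follows from (14) applied to $\mu'+(\mu-\mu')$.

For $\mu\in\mathcal C_R$, the posterior has density at least $e^{-\gamma(2R|y|+R^2/2)}$ with respect to $\mu$. Hence
$$V(y)\ge e^{-CR(R+|y|)}.\tag{16}$$
The right side of (15) is then at most $e^{CR^2}$ and tends to zero as $|y|\to\infty$. In particular, $k(x,\cdot)$ is $C^{K+1}$ on the whole line. Since $|w|\le2R$ on its support, part 2 follows.

In part 3, the posterior means converge locally uniformly, so $\|F(\mu_k)-F(\mu)\|_-\to0$. Part 2 and homogeneity bound $\|F(\mu_k)\|_+$ for large $k$. Now apply (4). ∎

*Proof of Proposition 1.* Assume $N\ge1$, and apply (14) to the clusters and the bridge. The bridge has mass at most $R^4e^{-R^4}$. For cluster $i$, split the overlap integral at $|y-iL|=L/2$. This bounds it by
$$2R\,\mathbb P(\sigma|Z|>L/2-R)+R^4e^{-R^4}.$$
Thus $\|F(\mu)-\sum_iF(A_i)\|_-\le e^{-R^4/3}$. By (4) and Lemma 1, it suffices to prove $\|F(\mu)\|_+\le e^{CR^3}$.

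Define $\ell$ by $\gamma\ell^2/2=R^4$. Given $y$, let $\bar y$ be the nearest point of $[0,NL]$ and $iL$ a nearest cluster center. Put $r=|y-\bar y|$ and $t=|\bar y-iL|$.

The bridge contributes at least $e^{-R^4}\phi_\sigma(r+1)$ to the output density. Every cluster other than the $i$-th is at distance at least $r+L/2-R$ from $y$, so their total posterior weight is at most $e^{-R^5}$. If $t\ge\ell+2R$, then $r=0$ and cluster $i$ has weight at most $Ce^{-\gamma R\ell}$.

Conditioned on the bridge, the posterior is a truncated Gaussian. Its mean is within $C$ of $\bar y$, and its variance is at least $c(1+r)^{-2}$. Conditioned on cluster $i$, its mean is within $R$ of $iL$, and (16) applies with $t+r$ in place of $|y|$. The variance of a mixture is at least the average of the component variances. Considering $t\ge\ell+2R$ and $t<\ell+2R$ separately, we obtain
$$|g(y)-\bar y|\le\ell+CR,\qquad|g(y)-iL|\le t+CR,\qquad V(y)\ge e^{-CR^3-CRr}.\tag{17}$$

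Let $x\in\operatorname{supp}\mu$, $s=|x-y|$ and $w=x-g(y)$. Both $r$ and $|x-\bar y|$ are at most $s+R$. By (15) and (17),
$$e^{\gamma w^2/5}|\partial_w^jk(x,w)|\le\exp\Big(CR^3+CRs+\frac{\gamma w^2}5-\frac{\gamma s^2}2\Big),\qquad |w|\le s+\ell+CR.\tag{18}$$
Since $\sup_s[(s+\ell)^2/5-s^2/2]=\ell^2/3$, this bound is at most $\exp(2R^4/3+CR^3)$. Its integral over the bridge is at most one.

If $x$ belongs to cluster $i$, then (17) gives $|w|\le s+CR$. If it belongs to another cluster, then $s\ge L/2-R\ge10\ell$, so $|w|\le1.1s+CR$. In both cases (18) is at most $e^{CR^3}$. Integration in $x$ completes the proof. ∎

## Appendix B. Proof of Lemma 2

We drop the superscript $\tau$; all constants are uniform for small $\tau$. By reflection and homogeneity, assume $x\ge0$ and $N_B(\psi)=1$. Put $r_l=e^{-\gamma_lB^2/8}\psi_l(x)$. Since $|r_l|\le1$, we may assume $S_B(\psi)\le\varepsilon$. We must show that $|r_l|\le C\varepsilon^\eta$.

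**Step 1: a linear system.** We claim that, for some integer $B_0\ge n$, the system
$$\sum_le^{\gamma_lab}\big(\chi_l(a)+\chi_l(b)\big)=0,\qquad a,b\in\{1,\dots,B_0\},\tag{19}$$
has only the zero solution.

For fixed $b$, the equations with $a=1,\dots,n$ form a Vandermonde system with nodes $e^{\gamma_lb}$. They determine $\chi_l(b)$ from the values at $1,\dots,n$, and give $\chi_l(b)=O(e^{Cb})$. The restriction maps between the solution spaces are therefore injective, and their dimensions stabilize. If the claim failed, there would be a nonzero solution on all positive integers.

Suppose that some $\chi_l$ is not eventually zero, and take the largest such $l$. Fix a large $a$, divide (19) by $e^{\gamma_lab}$, and let $b\to\infty$. This gives $\chi_l(b)\to-\chi_l(a)$. Hence $\chi_l$ is eventually a constant equal to its own negative, a contradiction.

All $\chi_l$ are thus eventually zero. For each $a$ and all large $b$, (19) now reads $\sum_le^{\gamma_lab}\chi_l(a)=0$, which forces $\chi_l(a)=0$. This proves the claim. Choose $B_0$ at $\tau=0$. By continuity, the system has a uniformly bounded left inverse for small $\tau$.

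**Step 2: two rare atoms.** Consider $\delta_0+t_1\delta_a+t_2\delta_b$, where $a,b\in(0,B]$ and $0\le t_1,t_2\le t\le1$. At level $l$, let $Y_0\sim\mathcal N(0,1/\gamma_l)$ and put
$$\Lambda_a=e^{\gamma_l(aY_0-a^2/2)},\qquad g_1=t_1a\Lambda_a+t_2b\Lambda_b,\qquad g=\frac{g_1}{1+t_1\Lambda_a+t_2\Lambda_b}.$$
The integral of $\psi_l$ against the error measure is
$$\mathbb E\big[\psi_l(-g)+t_1\Lambda_a\psi_l(a-g)+t_2\Lambda_b\psi_l(b-g)\big].$$
We have $0\le g_1-g\le g_1(t_1\Lambda_a+t_2\Lambda_b)$, and the third moments of $\Lambda_a,\Lambda_b$ are at most $e^{CB^2}$. By Taylor's formula, the integral equals
$$t_1\psi_l(a)+t_2\psi_l(b)+\mathbb E\Big[\tfrac12\psi_l''(0)g_1^2-\big(t_1\Lambda_a\psi_l'(a)+t_2\Lambda_b\psi_l'(b)\big)g_1\Big]+O(e^{CB^2}t^3).$$
Sum over $l$, and subtract the values at $(t_1,t_2)=(t,0)$ and $(0,t)$ from the value at $(t,t)$. Use $\mathbb E[\Lambda_a\Lambda_b]=e^{\gamma_lab}$ and take $t=\varepsilon^{1/3}$. With $\chi_l(a)=\psi_l'(a)/a-\psi_l''(0)/2$, this gives
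$$ab\,\Big|\sum_le^{\gamma_lab}\big(\chi_l(a)+\chi_l(b)\big)\Big|\le e^{CB^2}\varepsilon^{1/3}.\tag{20}$$

By Step 1, $|\chi_l(a)|\le e^{CB^2}\varepsilon^{1/3}$ for $a=1,\dots,n$. For any $b\in(0,B]$, inverting the Vandermonde system in (20) then gives
$$|\chi_l(b)|\le e^{CB^2}\varepsilon^{1/3}\min(b,1)^{-n}.$$
The function $\chi_l$ is $e^{CB^2}$-Lipschitz on $[0,B]$, with $\chi_l(0)=\psi_l''(0)/2$. Hence $|\chi_l|\le e^{CB^2}\varepsilon^{1/(3n+3)}$ on this interval. Since $\psi_l'(b)=b(\chi_l(b)+\chi_l(0))$,
$$|r_l|\le e^{CB^2}\varepsilon^{1/(3n+3)}.\tag{21}$$

**Step 3: binary inputs.** Suppose that $x=B$. We show that $|r_l|\le Ce^{-cB^2}$.

For the input $\nu_s=e^{-s/2}\delta_0+e^{s/2}\delta_B$, the posterior log-odds are $\lambda=s+\gamma_l(By-B^2/2)$. Changing variables in (2) gives
$$G(s):=\langle\psi,F(\nu_s)\rangle=\sum_l(\phi_{B\sqrt{\gamma_l}}*J_l)(s),$$
where
$$J_l(\lambda)=e^{-\gamma_lB^2/8}\Big[e^{\lambda/2}\psi_l\Big(\frac B{1+e^\lambda}\Big)+e^{-\lambda/2}\psi_l\Big(\frac{-B}{1+e^{-\lambda}}\Big)\Big].$$
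Because $\psi_l(0)=\psi_l'(0)=0$, we have $|J_l(\lambda)|\le CB^2e^{-|\lambda|/2}$. For $\lambda<0$ we also have $|J_l(\lambda)-r_le^{\lambda/2}|\le CB^2e^{3\lambda/2}$. Therefore
$$H_l(z)=(\tfrac12-z)\int J_l(\lambda)e^{-z\lambda}\,\mathrm d\lambda$$
extends holomorphically to the disc $|z-\frac12|<\frac9{10}$. There it is bounded by $CB^2$, and $H_l(\frac12)=r_l$.

For $|s|\le\kappa B^2/3$, use $|G(s)|\le2\varepsilon\cosh(s/2)$. For larger $|s|$, use the tails of $J_l$ and of the Gaussian. Together these give $\|G\|_{L^1}\le Ce^{-cB^2}$. Taking Fourier transforms,
$$\Big|\sum_le^{-\gamma_lB^2\xi^2/2}H_l(\mathrm i\xi)\Big|\le Ce^{-cB^2},\qquad|\xi|\le\tfrac12.\tag{22}$$

We use the two-constants theorem [8] in the following form. A holomorphic function bounded by $M$ on a disc, and by $m\le M$ on a segment inside it, is bounded by $m^cM^{1-c}$ on any given compact subset. The exponent $c>0$ depends only on these three sets.

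Suppose inductively that $H_1,\dots,H_{l-1}$ are $O(e^{-cB^2})$ on $|z-\frac12|\le\frac45$. Choose $\xi_0\in(0,\frac14]$ with $2\gamma_n\xi_0^2\le c/2$. For $\xi\in[\xi_0,2\xi_0]$, (22) gives
$$|H_l(\mathrm i\xi)|\le Ce^{-cB^2/2}+CB^2\sum_{k>l}e^{-(\gamma_k-\gamma_l)\xi_0^2B^2/2}.$$
The two-constants theorem extends the induction to $H_l$, with a smaller $c$. Evaluation at $z=\frac12$ proves $|r_l|\le Ce^{-cB^2}$.

**Step 4: conclusion.** Fix a large constant $C_1$. If $\varepsilon\le e^{-C_1B^2}$, then (21) gives $|r_l|\le\varepsilon^{1/(6n+6)}$. Otherwise, if $x=B$, Step 3 gives $|r_l|\le C\varepsilon^{c/C_1}$. In the remaining case $B=B_0$ and $\varepsilon$ is bounded below, so $|r_l|\le1$ suffices. ∎

## Appendix C. Proofs of Proposition 2 and Lemma 3

*Proof of Proposition 2.* Choose an integer $m>q+3/\eta$. Put $K=2m$ and $\tau_j=\tau_02^{-j}$, with $\tau_0\le\bar\tau$. In this proof $C$ may depend on $\tau_0$, but $C'$ may not. Let $h\in\mathcal H$ with $\|h\|\le1$.

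**Step 1: decomposition by scale.** Let $D_t$ denote convolution with $\phi_{\sqrt t}$, and put $M_t=I-(I-D_t)^m$. In $L^1$,
$$h=M_{\tau_0}h+\sum_{j\ge1}(M_{\tau_j}-M_{2\tau_j})h,\qquad M_t-M_{2t}=\big[(I+D_t)^m-I\big](I-D_t)^m .$$
The $j$-th operator is a polynomial in $D_{\tau_j}$ without constant term. The $j$-th term can thus be written as $D_{\tau_j}v_j=P_{\tau_j}u_j$, where
$$u_{j,l}(x)=\rho_l\,(D_{(1-\rho_l)\tau_j}v_{j,l})(\rho_lx).$$
The components of $u_j$ have zero means and a common mass. Also,
$$(I-D_t)^mh=(-\tfrac12)^m\int_{[0,t]^m}D_{s_1+\dots+s_m}h^{(2m)}\,\mathrm ds.$$
The convolutions and dilations involved change a Gaussian decay exponent by $O(\tau_0)$. Hence
$$h=\sum_{j\ge0}P_{\tau_j}u_j,\qquad|u_{j,l}(x)|\le C2^{-jm}e^{-(\Gamma_l-C'\tau_0)x^2}.\tag{23}$$

**Step 2: approximation of point evaluations.** Apply Lemma 2 with $\tau=\tau_j$ and
$$\varepsilon=\varepsilon_j(x)=\varepsilon_*2^{-3j/\eta}e^{-\kappa B^2/3},$$
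where $\varepsilon_*\in(0,1)$ will be chosen below.

Let $\mathcal K\subset\Psi_B^*$ be the closed absolutely convex hull of the functionals $F^{\tau_j}(\nu)$ that define $S_B$. It is norm compact by the Arzelà–Ascoli theorem. The right side of (7) is the support function of the sum of $\varepsilon^{-1}\mathcal K$ and a closed dual ball, and this sum is weak* compact.

By the Hahn–Banach theorem, there is a finite combination $T_{j,l,x}=\sum_ic_iF^{\tau_j}(\nu_i)$ of these functionals such that, for all $\psi\in\Psi_B$,
$$\sum_i|c_i|\le C\varepsilon^{-1}e^{\gamma_lB^2/8},\qquad|\psi_l(x)-\langle\psi,T_{j,l,x}\rangle|\le C\varepsilon^\eta e^{\gamma_lB^2/8}N_B(\psi).\tag{24}$$
We make $T_{j,l,x}$ piecewise constant in $x$ by rounding $x$ toward zero on a locally finite grid, with rounding error at most $\varepsilon_j(x)$. This changes only the constants in (24). None of these choices depends on $h$.

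**Step 3: the remainder.** Define
$$E_j=u_j-\sum_l\int u_{j,l}(x)T_{j,l,x}\,\mathrm dx-e_jF^{\tau_j}(\delta_0).$$
Each term has the same mass at all levels, so the scalar $e_j$ can be chosen to make every component of $E_j$ have mass zero. The means are zero as well.

For $r\le K$, the value $e^{\Gamma_kw^2}(P_{\tau_j}E_j)_k^{(r)}(w)$ equals $\langle\psi,E_j\rangle$, where the only nonzero component of $\psi$ is
$$\psi_k(v)=e^{\Gamma_kw^2}\partial_w^r\phi_{\sqrt{\rho_k\tau_j}}(w-\rho_kv).$$
Its derivatives in $v$ of order at most three are bounded by
$$C\tau_j^{-m-2}e^{\Gamma_kw^2-(w-\rho_kv)^2/(4\tau_j)}\le C2^{j(m+2)}e^{(\Gamma_k+C'\tau_0)v^2}.$$
Subtract its affine Taylor polynomial at zero. This leaves $\langle\psi,E_j\rangle$ unchanged and gives $N_B(\psi)\le C2^{j(m+2)}e^{(\kappa+C'\tau_0)B^2}$. By (23) and (24),
$$\|P_{\tau_j}E_j\|\le C\varepsilon_*^\eta\,2^{-j}\int e^{(C'\tau_0-\eta\kappa/3)x^2}\,\mathrm dx .$$
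Choose first $\tau_0$ and then $\varepsilon_*$ so small that $\sum_j\|P_{\tau_j}E_j\|\le\frac12$.

**Step 4: the weights.** By (6), $h-\sum_jP_{\tau_j}E_j$ is a combination of a fixed countable family of tuples $G_\beta$. The index $\beta$ records $j$, $l$, a grid cell and a term of $T_{j,l,x}$. For each $j$ there is one further index, corresponding to $\delta_0$.

Using the envelope (23) in place of $|u_{j,l}|$ bounds each coefficient by a number $\omega_\beta/2$ independent of $h$. With $\varepsilon_*$ now fixed, the product of this envelope and $\sum_i|c_i|$ is at most
$$C2^{-j(m-3/\eta)}e^{-\kappa x^2/2},$$
provided that $\tau_0$ is small. Likewise, $|e_j|\le C2^{-j(m-3/\eta)}$. Since $m>q+3/\eta$, these bounds imply (8).

The remainder $\sum_jP_{\tau_j}E_j$ lies in $\mathcal H$ and has norm at most $\frac12$. Apply the construction to the successive remainders and sum the geometric series. This gives (9). ∎

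*Proof of Lemma 3.* For $\beta\in I(R)$, formula (6) writes each component of $G_\beta$ as a Gaussian mixture. The centers lie in $[-R^{1/8},R^{1/8}]$, and the variance lies between $cR^{-1/8}$ and $\sigma_l^2$. Hence $\|G_\beta\|_+\le e^{CR^{1/4}}$.

Richter's theorem [7] states that the integrals of $M$ integrable functions against a finite positive measure are reproduced by a positive measure with at most $M$ atoms. Put $k=\lceil\sqrt R\rceil$. For each of the $O(\log R)$ variances $\tau$ that occur, use this theorem to replace $\sum_{\tau_\beta=\tau}c_\beta F^\tau(\nu_\beta)$ by a nonnegative combination of at most $nk$ of the same tuples. We require that all moments of order less than $k$ be preserved at every level. At most $R$ terms remain in total.

Since $\|\phi_1^{(k)}\|_{L^1}\le\sqrt{k!}$, Taylor's formula shows that, after applying $P_\tau$, each replacement changes each component in $L^1$ by at most
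$$\frac{2(R^{1/8}/\sqrt\tau)^k}{\sqrt{k!}}\le e^{-\sqrt R}.$$
By (4), the total change in $\|\cdot\|$ is at most $e^{-c\sqrt R}$. Discarding the terms with coefficient below $e^{-R}$ costs at most $Re^{-R+CR^{1/4}}$.

For each remaining term, with coefficient $c'_\beta$, let $A_i$ be the restriction of $c'_\beta\,\nu_\beta*\phi_{\sqrt{\tau_\beta}}$ to $[-R,R]$. For large $R$,
$$\iint(x-x')^2A_i(\mathrm dx)A_i(\mathrm dx')\ge e^{-2R}\tau_\beta\ge e^{-R^2},$$
so $A_i\in\mathcal C_R$. The restriction removes mass at most $2e^{-R^2/(8\tau_0)}$. By Lemma 1 and (4),
$$\|F(A_i)-c'_\beta G_\beta\|\le C\exp\Big(CR^2-\frac{\theta R^2}{16\tau_0}\Big),$$
where $C$ is independent of $\tau_0$. For small $\tau_0$ this is at most $e^{-R}$. The sum of all the errors is at most $e^{-R^{1/3}}$ for large $R$. ∎
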